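# Subspace Sasvi: Optimal Safe Regions for Norm-Regularized Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe screening discards variables by enclosing the dual solution in a small region, and its cost is dominated by products with the design matrix. We determine how small this region can be for a given number of products. For a norm $g$, let $h_k(g)$ be the largest ratio of inradius to circumradius of a dual feasible set with $k$ samples. We give a deterministic method that uses $O(k\log^2k)$ products and returns a safe region of normalized radius $O(U(g)h_k(g)/k)$. For every norm, no randomized method with $k/4$ products improves on the order $h_k(g)/k$. The martingale constant $U(g)$ is polylogarithmic in the dimension for all symmetric norms, all spectral norms, and overlapping group norms with polynomially many groups. For these penalties, one formula therefore gives the optimal rate up to logarithms. Finally, we construct a norm in dimension $\mathrm{poly}(k)$ for which no deterministic method beats the unaccelerated rate $k^{-1/2}$.

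## 1. Introduction

Least squares with a norm penalty is a standard way to fit a structured linear model. The Lasso (Tibshirani, 1996) and the group Lasso (Yuan & Lin, 2006) are the best-known cases. Ordered weights, overlapping groups and matrix norms express finer structure. On large data, most of the work of a solver goes into multiplying vectors by the design matrix.

Safe screening (El Ghaoui et al., 2012) reduces this work. It encloses the dual solution in a region and discards the variables that the region certifies to be zero. Sequential rules such as Sasvi (Liu et al., 2014) build the region from a neighboring problem. Dynamic rules (Bonnefoy et al., 2015; Fercoq et al., 2015) build it from the current iterate. Yamada & Yamada (2021) united the two in Dynamic Sasvi, which is valid for every norm, and Tran et al. (2022; 2023) studied related domes and balls. Ndiaye et al. (2021) converted the convergence rate of a given solver into a screening time. These works leave a basic question open: *how small can a safe region be after $k$ products, and how does the answer depend on the norm?*

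In this paper, we answer the question, up to logarithms, for a large class of norms. Let $L$ bound the operator norm of the design with respect to the penalty $g$, and let $R$ bound the optimal value. The optimal radius is
$$LR\,\frac{h_k(g)}{k},$$
where $h_k(g)\in[k^{-1/2},1]$ measures how round a $k$-dimensional dual feasible set can be. Rates of this kind were known for particular geometries, chiefly $\ell_2$ and $\ell_1$ (Section 4.6). Our method, *Subspace Sasvi*, stores all previous products and chooses its queries so that they vary no more than a bounded martingale. It needs no strongly convex mirror map.

**Contribution:** We prove the following.

- Subspace Sasvi attains the radius $O(U(g)LRh_k(g)/k)$ with $O(k\log^2k)$ products (Theorem 7). The factor $U(g)$ is polylogarithmic for the usual penalties (Proposition 4).
- For every norm, $\Omega(k)$ products are needed to improve on the order $LRh_k(g)/k$, even with randomization (Theorem 8).
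- Some norms in dimension $\mathrm{poly}(k)$ admit no deterministic acceleration (Theorem 10). Hence $U(g)$ cannot be replaced by a power of $\log d$ for all norms.

## 2. Preliminary

This section fixes the problem, the cost model and the geometric quantity that governs the rate.

### 2.1 Notation

Throughout, $g$ is a norm on $\mathbb R^d$ with unit ball $\mathbb B$ and dual norm $g^\circ$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\sigma_i$ for the $i$-th largest singular value, and $\Pi_W$ for the orthogonal projection onto $W$. The $\varepsilon_t$ are independent uniform signs, and $\gamma$ is a standard Gaussian vector. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides powers of $\log(2d)$. All martingales have finite length and are defined on finite probability spaces.

### 2.2 Problem Formulation

We study
$$\underset{\beta\in\mathbb R^d}{\text{minimize}}\quad P(\beta):=\tfrac12\|y-X\beta\|^2+g(\beta),\tag{1}$$
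where $X\in\mathbb R^{n\times d}$ and the regularization parameter is absorbed into $g$. Let $\hat\beta$ be a minimizer. We call $(X,y)$ an *$(L,R)$-instance* if
$$\|X\beta\|\le Lg(\beta)\ \text{ for all }\beta,\qquad P(\hat\beta)\le R .$$
The value $R=\|y\|^2/2$ is always valid. For $g=\lambda\|\cdot\|_1$ and unit columns, $L=1/\lambda$.

An algorithm knows $g,y,L,R$. It accesses $X$ only through *products* $\beta\mapsto X\beta$ and $\theta\mapsto X^\top\theta$ at adaptively chosen vectors. We count products and do not restrict other computation.

### 2.3 Dual Problem and Safe Region

The dual of (1) maximizes $D(\theta):=y^\top\theta-\frac12\|\theta\|^2$ over
$$\mathcal C:=\{\theta\mid g^\circ(X^\top\theta)\le1\}.$$
Its solution is $\hat\theta=y-X\hat\beta$, and $D(\hat\theta)=P(\hat\beta)$.

**Proposition 1** (Yamada & Yamada, 2021). *For $\tilde\beta\in\mathbb R^d$ and $\tilde\theta\in\mathcal C$, the Dynamic Sasvi region*
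$$\mathcal R^{\rm DS}(\tilde\beta,\tilde\theta)=\{\theta\mid(\tilde\theta-\theta)^\top(y-\theta)\le0,\ \ \theta^\top X\tilde\beta\le g(\tilde\beta)\}$$
*contains $\hat\theta$. It lies in the ball with center $\tilde\theta$ and radius $\sqrt{2(P(\tilde\beta)-D(\tilde\theta))}$.*

The *radius* of a region is the radius of the smallest ball containing it.

### 2.4 Roundness of the Dual Feasible Set

**Definition 2.** For $i\le n$, let
$$s_i(X):=\max_{\dim H=i}\ \min_{\theta\in H,\ \|\theta\|=1}g^\circ(X^\top\theta),$$
where $H$ ranges over subspaces of $\mathbb R^n$. Set $s_i(X)=0$ for $i>n$. For $k\le d$, let
$$h_k(g):=\max\{s_k(Q)\mid Q\in\mathbb R^{k\times d},\ s_1(Q)\le1\}.$$

The $s_i(X)$ are the Bernstein numbers of $X^\top$. They are nonincreasing, and for $g=\|\cdot\|$ they are the singular values. The inradius of $\mathcal C$ is $1/s_1(X)$. When $n=k$, its circumradius is $1/s_k(X)$. Thus $h_k(g)$ is the ratio described in the abstract.

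For every $(L,R)$-instance,
$$s_1(X)\le L,\qquad s_k(X)\le Lh_k(g),\qquad k^{-1/2}\le h_k(g)\le1.\tag{2}$$
The second inequality follows by restricting $X^\top$ to the maximizing subspace. The lower bound on $h_k$ is John's theorem, applied to any $k$-dimensional subspace of $(\mathbb R^d,g^\circ)$.

## 3. General Framework for Choosing Query Points

Our solver will generate nested convex sets and query one point from each. We measure the variation of the chosen points by
$$S(b_0,\dots,b_t):=\mathbb E_\varepsilon\,g\Big(\sum_{i=1}^t\varepsilon_i(b_i-b_{i-1})\Big).$$
Define
$$U(g):=\sup\{\mathbb E\,S(M_0,\dots,M_s)\mid (M_i)\text{ is a martingale with values in }\mathbb B\}.$$
A single symmetric step shows that $U(g)\ge1$. John's theorem and the orthogonality of martingale increments give $U(g)\le\sqrt d$.

The next theorem shows that adversarial nested sets force no more variation than a martingale has. Its potential function follows the method of Burkholder (1981), which Foster et al. (2017) used in online learning.

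**Theorem 3** (Stable Selection). *Let nonempty compact convex sets $\mathbb B\supset K_0\supset K_1\supset\cdots$ be revealed one at a time. There is a deterministic rule that chooses $b_t\in K_t$ from $K_0,\dots,K_t$ and guarantees $S(b_0,\dots,b_t)\le U(g)$ for all $t$.*

**(Proof)** Let
$$\Phi(b_0,\dots,b_t):=\sup\mathbb E\,S(b_0,\dots,b_t,M_1,\dots,M_s),$$
where the supremum is over $s\ge0$ and martingales in $\mathbb B$ with $M_0=b_t$. Then $S\le\Phi$, and $\Phi(b)\le U(g)$ for a single point $b$.

Write $\mathbf b=(b_0,\dots,b_{t-1})$. The map $a\mapsto\Phi(\mathbf b,a,z)$ is continuous, because it is a supremum of uniformly Lipschitz functions. If $a=\sum_i\pi_iz_i$ is a convex combination of points of $\mathbb B$, then
$$\sum_i\pi_i\Phi(\mathbf b,a,z_i)\le\Phi(\mathbf b,a).\tag{3}$$
Indeed, a martingale starting at $a$ may jump to $z_i$ with probability $\pi_i$ and then continue as any martingale starting at $z_i$. Constant steps equalize the lengths without changing $S$.

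We maintain the invariant
$$\Phi(\mathbf b,z)\le U(g)\qquad\text{for all }z\in K_t,$$
which holds for $t=0$. For $z\in K_t$, consider the compact set
$$F_z=\{a\in K_t\mid\Phi(\mathbf b,a,z)\le U(g)\}.$$
By (3) and the invariant, the convex hull of any finitely many $z_i\in K_t$ is covered by the sets $F_{z_i}$. The Knaster–Kuratowski–Mazurkiewicz lemma (Fan, 1961) states that compact sets with this covering property have a common point. Choose $b_t$ to be such a point.

Since $K_{t+1}\subset K_t$, the invariant holds at time $t+1$. Moreover, $S(\mathbf b,b_t)\le\Phi(\mathbf b,b_t)\le U(g)$. □

We call $g$ *block-representable with size $N$* if
$$g(\beta)=\min\Big\{\sum_i\|v_i\|_{(i)}\ \Big|\ (\beta,v)\in\mathcal L\Big\}.\tag{4}$$
Here $\mathcal L$ is a subspace of $\mathbb R^d\times\mathbb R^N$, the $v_i$ are disjoint blocks that make up $v$, and each $\|\cdot\|_{(i)}$ is an $\ell_{p_i}$ or Schatten-$p_i$ norm with $p_i\in[1,\infty]$. Examples are the Lasso, the sparse, overlapping and latent group Lasso, and the $\ell_\infty$, nuclear and operator norms.

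**Proposition 4.** *If $g$ is block-representable with size $N$, then $U(g)\le C\log^2(2N)$. If $g$ is symmetric, that is, invariant under permutations and sign changes, then $U(g)\le C\log^3(2d)$. The latter bound also holds for spectral norms, that is, symmetric norms of the singular values.*

Appendix A.1 derives this from known martingale inequalities.

## 4. Optimal Safe Region for Norm-Regularized Least Squares

We now combine Theorem 3 with a lower model of the objective and prove that the resulting rate is optimal.

### 4.1 Subspace Model

Let $V$ be the span of the primal points queried so far, and let $W=\operatorname{span}(y)+XV$. We store $X$ on $V$ and $X^\top$ on $W$. To *query* a point $b$ means to add it to $V$, which costs at most two products. Without further products, we can form
$$P_W(\beta):=\tfrac12\|y-\Pi_WX\beta\|^2+g(\beta),\qquad
\tilde\beta\in\arg\min_{V}P,\qquad
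\tilde\theta:=\arg\max_{\mathcal C\cap W}D.\tag{5}$$

**Lemma 5.** *We have*
$$P(\beta)=P_W(\beta)+\tfrac12\|(I-\Pi_W)X\beta\|^2,\qquad\min P_W=D(\tilde\theta).$$
*Every minimizer $b$ of $P_W$ satisfies $g(b)\le R$.*

**(Proof)** The first identity is Pythagoras' theorem, since $y\in W$. By duality for the design $\Pi_WX$, the value $\min P_W$ is the maximum of $D(\theta)$ subject to $\Pi_W\theta\in\mathcal C$. Replacing $\theta$ by $\Pi_W\theta$ does not decrease $D$, which gives the second identity. Finally, $g(b)\le\min P_W\le P(\hat\beta)\le R$. □

In particular, $P_W$ increases with $W$, so its sublevel sets are nested.

### 4.2 Proposed Method

Algorithm 1 uses $P_W$ within the level scheme of Lemaréchal et al. (1995). The points $\tilde\beta$ and $\tilde\theta$ always refer to (5) for the current subspaces.

> **Algorithm 1: Subspace Sasvi**
>
> **Input:** $g,y,R$ and integers $q,J\ge1$.
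>
> 1. Set $V=\{0\}$ and compute $X^\top y$. Query a minimizer of $P_W$.
> 2. Repeat the following phase $J$ times.
>    - Set $\ell=\frac12(P(\tilde\beta)+D(\tilde\theta))$.
>    - For $t=0,\dots,4q$:
>      - Set $K_t=\{\beta\in R\mathbb B\mid P_W(\beta)\le\ell\}$. If $K_t$ is empty, end the phase.
>      - Choose $b_t\in K_t$ by Theorem 3, scaled by $R$, and query $b_t$.
>
> **Output:** $\tilde\beta$, $\tilde\theta$ and $\mathcal R^{\rm DS}(\tilde\beta,\tilde\theta)$.

The algorithm uses at most $3+2J(4q+1)$ products. Its guarantee adapts to the design through the numbers $s_i(X)$, which it does not need to know.

**Theorem 6.** *Let $\bar s_q=(s_1(X)\cdots s_q(X))^{1/q}$. On every $(L,R)$-instance, Algorithm 1 returns a pair with*
$$P(\tilde\beta)-D(\tilde\theta)\le2^{-J}L^2R^2+CR^2\min\Big\{\frac{U(g)^2\,\bar s_q^{\,2}\log(4q)}{q^2},\ \frac{L^2}{q}\Big\}.$$

The proof, in Appendix A.2, considers the component of $Xb_t$ outside the current subspace $W$. If many of these components are small, an average of the queries nearly reaches the level $\ell$. If many are large, a triangular matrix built from the increments $b_t-b_{t-1}$ has a large determinant. Theorem 3 bounds this determinant in terms of the $s_i(X)$.

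**Theorem 7** (Upper Bound). *Let $2\le k\le d$. With $O(k\log^2k)$ products, Algorithm 1 returns, on every $(L,R)$-instance, a safe region of radius at most*
$$CLR\,\min\Big\{U(g)\frac{h_k(g)}k,\ \frac1{\sqrt k}\Big\}.$$
*The duality gap is at most the square of this quantity.*

**(Proof)** Take $q=k\lceil\ln(ek)\rceil$ and $J=\lceil3\log_2k\rceil$. By (2),
$$\bar s_q\le Lh_k^{1-k/q}\le Lh_k\,k^{k/(2q)}\le\sqrt e\,Lh_k.$$
Also $\log(4q)/q^2\le C/k^2$ and $2^{-J}\le k^{-3}\le(h_k/k)^2$. Now apply Theorem 6 and Proposition 1. □

### 4.3 Matching Lower Bound

A safe region of radius $r$ provides a point within distance $r$ of $\hat\theta$. The next theorem therefore applies to every construction of safe regions.

**Theorem 8** (Lower Bound). *Let $g$ be any norm, and let $8\le k\le d$. There are $L,R>0$ with the following property. For every randomized algorithm that uses at most $k/4$ products and outputs a point $\theta'$, some $(L,R)$-instance satisfies*
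$$\|\theta'-\hat\theta\|\ge c\,LR\,\frac{h_k(g)}k$$
*with probability greater than $1/2$.*

Appendix A.3 contains the proof. Theorems 7 and 8 determine the best radius bound proportional to $LR$, up to the factor $U(g)$ and logarithms in the number of products. The hard values of $L$ and $R$ depend on $k$, so faster convergence at a fixed regularization level is not excluded.

### 4.4 Rates for Specific Norms

**Proposition 9.** *Let $g$ be the sum of the $\ell_2$ norms, or of the $\ell_\infty$ norms, of $d/m$ disjoint blocks of size $m$. Alternatively, let $g$ be the nuclear norm on $m\times m$ matrices. For $k\le d/2$,*
$$c\min\{1,\sqrt{m/k}\}\le h_k(g)\le C\min\Big\{1,\sqrt{(m+\log d)/k}\Big\}.$$
*The upper bound holds for any sum of norms over disjoint blocks of size at most $m$.*

We prove this in Appendix A.4. Table 1 lists the resulting rates.

**Table 1.** Optimal radius after $k\le d/8$ products, divided by $LR$, up to powers of $\log d$.

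| Penalty | Radius |
|---|---|
| $\ell_1$ | $k^{-3/2}$ |
| $\ell_2$ or $\ell_\infty$ | $k^{-1}$ |
| $\ell_1/\ell_2$ or $\ell_1/\ell_\infty$, blocks of size $m$ | $\min\{k^{-1},\sqrt m\,k^{-3/2}\}$ |
| Nuclear norm, $m\times m$ | $\min\{k^{-1},\sqrt m\,k^{-3/2}\}$ |

### 4.5 A Norm without Acceleration

One might hope that the radius $\tilde O(LR/k)$ is attainable for every norm. For deterministic algorithms this is false, and the second bound in Theorem 7 is sharp up to logarithms.

**Theorem 10.** *For every $k\ge2$, there are a norm in dimension $O(k^7\log k)$ and $L,R>0$ with the following property. Every deterministic algorithm that uses at most $k$ products has $\|\theta'-\hat\theta\|\ge cLR/\sqrt k$ on some $(L,R)$-instance.*

The construction is in Appendix A.5.

### 4.6 Comparison to Earlier Complexity Bounds

**Euclidean norm.** The rate $k^{-1}$ is classical (Nemirovsky, 1992). Braverman et al. (2020) and Dereziński et al. (2026) proved randomized lower bounds for linear systems. Our proof of Theorem 8 adapts the conditioning argument of Braverman et al., in which the unqueried part of a Gaussian instance is again Gaussian.

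**The $\ell_1$ norm.** The exponent in the first row of Table 1 is known from closely related problems. Karmarkar et al. (2026) solve $\ell_2$–$\ell_1$ games with $\epsilon^{-2/3}$ products up to logarithms, matching Kornowski & Shamir (2025). Wu & Fang (2026) treat randomized lower bounds. Ouyang (2026) obtains error $O(k^{-3})$ for quadratics on the $\ell_1$ ball.

The works closest to ours in method are Loginov et al. (2026) and Martínez-Rubio et al. (2026). They turn the small movement of points chosen from nested sets into acceleration on $\ell_p$ balls, with smoothness measured in a second, known norm. Our norm is arbitrary, and the relevant Euclidean geometry is hidden in $X$. For this reason we control the signed sum $S$ instead of a path length.

**General norms.** Accelerated mirror descent depends on the uniform convexity of the norm (d'Aspremont et al., 2018). For general $\ell_\infty$-smooth objectives on a high-dimensional box, the error cannot fall below the order $1/k$, up to a logarithm (Guzmán & Nemirovski, 2015). Ene et al. (2021) accelerate when an unknown diagonal matrix certifies smoothness. By Grothendieck's inequality, this covers least squares on a box. Theorem 7 gives the gap $\tilde O(L^2R^2/k^2)$ for every norm with polylogarithmic $U(g)$ and identifies when the rate is faster. We know of no earlier matching bounds for such a class of norms.

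## 5. Implementation for Group Lasso and $\ell_\infty$

For a general norm, we do not know how to evaluate the potential $\Phi$ efficiently. In two important cases, each selection can instead be made by an explicit convex program.

### 5.1 Choice of $b_t$

**Proposition 11.** *Consider the setting of Theorem 3, with $T\ge1$.*

*(a) Let $g(b)=\sum_{i=1}^N\|b_i\|$ over disjoint blocks, and put $p=1+1/\ln(eN)$. The rule*
$$b_t=\arg\min_{b\in K_t}\sum_i\|b_i\|^p$$
*gives $S(b_0,\dots,b_T)\le C\log(2N)\log(2T)$.*

*(b) Let $g=\|\cdot\|_\infty$, $b_{-1}=0$ and $\omega_{t,j}=\sum_{i=0}^t(b_{i,j}-b_{i-1,j})^2$. The rule*
$$b_t=\arg\min_{b\in K_t}\sum_j\int_0^{b_j}x\exp\Big(\frac{\omega_{t-1,j}+(x-b_{t-1,j})^2}4\Big)dx$$
*is a convex program and gives $S(b_0,\dots,b_T)\le3\ln(2d)$.*

Both parts are proved in Appendix A.6. The proof of Theorem 6 uses only a bound on $S(b_0,\dots,b_{4q})$, so these bounds may replace $U(g)$. For a norm (4) with Euclidean blocks, such as the overlapping or latent group Lasso, apply rule (a) to the lifted sets
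$$\Big\{v\ \Big|\ \sum_i\|v_i\|\le1,\ (\beta,v)\in\mathcal L\text{ for some }\beta\in K_t\Big\}.$$

### 5.2 Cost of Screening

Let $g$ be a sum of $\ell_{p_G}$ norms over disjoint blocks $G$ of size at most $m$. A safe region eliminates $G$ if the dual block norm satisfies $\|X_G^\top\theta\|_*<1$ throughout the region.

**Corollary 12.** *Let $\kappa=L^2R/\delta$. All blocks with $\|X_G^\top\hat\theta\|_*\le1-\delta$ can be safely eliminated with*
$$\tilde O\big(1+\min\{\kappa,\ m^{1/3}\kappa^{2/3}\}\big)$$
*products.*

**(Proof)** The map $\theta\mapsto\|X_G^\top\theta\|_*$ is $L$-Lipschitz, so a radius below $\delta/(2L)$ suffices. Apply Theorem 7 with Propositions 4 and 9. If the required $k$ exceeds $d$, read $X$ with $d$ products and solve the problem exactly. □

## 6. Conclusion

We showed that the roundness of the dual feasible set determines how fast safe regions can shrink. For symmetric norms, spectral norms and block-representable norms of polynomial size, the optimal radius is $LRh_k(g)/k$, up to logarithms in the radius and in the number of products. A deterministic method attains it with the Dynamic Sasvi region. Acceleration extends to other smooth losses (Appendix B), but deterministic acceleration does not extend to all norms. Our bounds count products only, and making the work between products cheap remains open.

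## A. Proof of Theorems

### A.1 Proof of Proposition 4

For a normed space $E$ and $1<p<\infty$, let $u_p(E)$ be its UMD constant. This is the least $u$ such that
$$\mathbb E\Big\|\sum_t\epsilon_t\Delta_t\Big\|_E^p\le u^p\,\mathbb E\Big\|\sum_t\Delta_t\Big\|_E^p$$
for all martingale differences $\Delta_t$ and all fixed signs $\epsilon_t$. Write $p'=p/(p-1)$. We use two known facts.

- If $E$ is $\ell_p$ or the Schatten-$p$ class, then $u_p(E)\le C\max(p,p')$ (Burkholder, 1984; Randrianantoanina, 2002).
- For every $E$ and $1<p,\nu<\infty$, we have $u_p(E)\le C(p/\nu+p'/\nu')u_\nu(E)$ (Hytönen et al., 2016, Chapter 4).

**Block norms.** Let $g_0(v)=\sum_i\|v_i\|_{(i)}$, $r=\max(2,\ln N)$ and $p=r'$. Replace each $p_i$ by the nearest point of $[p,r]$, and replace the outer sum by an $\ell_p$ sum. Since $N^{1/r}\le e$, this changes $g_0$ by at most a constant factor.

By the two facts, each new block has $u_p\le Cr^2$. Adding the inequalities for the $p$-th powers gives the same bound for the whole space. A martingale in the unit ball has $g_0(M_s-M_0)\le2$, so $U(g_0)\le Cr^2$.

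Now let $g$ have the form (4), and let $(M_t)$ be a martingale in $\mathbb B$. Lift its final value to a vector $v$ with $g_0(v)\le1$. The conditional expectations $v_t$ of $v$ form a martingale in the unit ball of $g_0$, and $(M_t,v_t)\in\mathcal L$. Signed sums of increments also lie in $\mathcal L$. Hence $U(g)\le U(g_0)$.

**Symmetric norms.** The sum of the $j$ largest absolute entries of $\beta$ is
$$T_j(\beta)=\min\{\|a\|_1+j\|b\|_\infty\mid a+b=\beta\}.$$
Let $\mathbf 1_j$ have $j$ entries equal to one and the others zero. Put
$$g'(\beta)=\sum_{j\in\{1,2,4,\dots\},\ j\le d}\frac{g(\mathbf 1_j)}jT_j(\beta).$$
Averaging over permutations of the $j$ largest entries shows that each term is at most $g(\beta)$. Splitting the sorted entries into the ranges $[j,2j)$ shows that $g\le g'$. Thus $g\le g'\le(1+\log_2d)g$, and consequently $U(g)\le(1+\log_2d)U(g')$. The norm $g'$ is block-representable with size $O(d\log(2d))$, which proves the claim.

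For spectral norms, apply the same comparison to the singular values. Then $T_j$ is the Ky Fan norm, and its formula holds with the nuclear and operator norms in place of $\ell_1$ and $\ell_\infty$. □

### A.2 Proof of Theorem 6

Consider a phase in which no $K_t$ is empty. Let $W_t$ be the subspace just before $b_t$ is queried. For $1\le t\le4q$, put
$$\tau_t=\|(I-\Pi_{W_t})Xb_t\|,\qquad\Delta_t=b_t-b_{t-1}.$$
Let $\tau$ be the $2q$-th largest of the $\tau_t$. Clearly $\tau\le LR$.

**Step 1: averaging.** Choose $t_1<\dots<t_{2q}$ with $\tau_{t_i}\le\tau$. Put $a_0=0$, $\alpha_i=2/(i+1)$ and
$$a_i=(1-\alpha_i)a_{i-1}+\alpha_ib_{t_i}.$$
Since $Xa_{i-1}\in W_{t_i}$, Lemma 5 and convexity give
$$P(a_i)=P_{W_{t_i}}(a_i)+\tfrac12\alpha_i^2\tau_{t_i}^2\le(1-\alpha_i)P(a_{i-1})+\alpha_i\ell+\tfrac12\alpha_i^2\tau^2.$$
By induction, $P(a_i)-\ell\le2\tau^2/(i+1)$. All $a_i$ lie in $V$, so at the end of the phase
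$$P(\tilde\beta)\le\ell+\tau^2/q.\tag{6}$$

**Step 2: a determinant.** Assume $\tau>0$. Let $\mathcal I$ consist of $2q$ indices with $\tau_t\ge\tau$. The vectors
$$e_t=(I-\Pi_{W_t})Xb_t/\tau_t,\qquad t\in\mathcal I,$$
are orthonormal. Let $E$ and $A$ have columns $e_t$ and $\Delta_t$, respectively, for $t\in\mathcal I$.

Since $X\Delta_t\in W_{t+1}$, we have $e_i^\top X\Delta_t=0$ for $i>t$. Since $Xb_{t-1}\in W_t$, we have $e_t^\top X\Delta_t=\tau_t$. Thus $E^\top XA$ is triangular, and
$$\tau^{2q}\le|\det(E^\top XA)|\le\prod_{i=1}^{2q}\sigma_i(XA)\le\prod_{i=1}^q\sigma_{2i-1}(XA)^2.\tag{7}$$

**Step 3: singular values.** Let $\Lambda=\mathbb E\,g(A\gamma)$. The function $x\mapsto\mathbb E\,g(\sum_{t=1}^{4q}\varepsilon_tx_t\Delta_t)$ is convex and even in each coordinate. On $[-1,1]^{4q}$ it is therefore at most $S(b_0,\dots,b_{4q})$. Conditioning on the absolute values of the entries of $\gamma$ and using Theorem 3, we obtain
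$$\Lambda\le\mathbb E\|\gamma\|_\infty\,S(b_0,\dots,b_{4q})\le\sqrt{2\ln(4q)}\,R\,U(g).\tag{8}$$

We use the low-$M^*$ estimate (Pajor & Tomczak-Jaegermann, 1986). For every symmetric compact convex set $\mathcal T$ in a Euclidean space and every $i\ge1$, there is a subspace $F$ of codimension less than $i$ such that
$$\|v\|\le\frac C{\sqrt i}\,\mathbb E\max_{z\in\mathcal T}\gamma^\top z\qquad\text{for all }v\in\mathcal T\cap F.$$

Take $\mathcal T=\{A^\top z\mid g^\circ(z)\le1\}$, for which the expectation equals $\Lambda$. The vectors $\theta$ with $A^\top X^\top\theta\in F$ form a subspace of codimension less than $i$. Intersect it with the span of the first $2i-1$ left singular vectors of $XA$. The intersection has dimension at least $i$, and its elements satisfy
$$\sigma_{2i-1}(XA)\|\theta\|\le\|A^\top X^\top\theta\|\le\frac{C\Lambda}{\sqrt i}\,g^\circ(X^\top\theta).$$
Hence $\sigma_{2i-1}(XA)\le C\Lambda s_i(X)/\sqrt i$.

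Substitute this into (7), and use (8) and $q!\ge(q/e)^q$. We get
$$\tau\le CR\,U(g)\,\bar s_q\sqrt{\log(4q)/q}.$$
This also holds when $\tau=0$. By (6), the phase ends with $P(\tilde\beta)\le\ell+\eta$, where
$$\eta=CR^2\min\{U(g)^2\bar s_q^{\,2}\log(4q)/q^2,\ L^2/q\}.$$

**Step 4: the phases.** Let $\Gamma=P(\tilde\beta)-D(\tilde\theta)$. As the subspaces grow, $P(\tilde\beta)$ does not increase and $D(\tilde\theta)$ does not decrease.

If some $K_t$ is empty, Lemma 5 gives $D(\tilde\theta)>\ell$, so the phase at least halves $\Gamma$. Otherwise, the phase replaces $\Gamma$ by at most $\Gamma/2+\eta$. After the initial query, Lemma 5 gives $\Gamma\le L^2R^2/2$. After $J$ phases, therefore, $\Gamma\le2^{-J}L^2R^2+2\eta$. □

### A.3 Proof of Theorem 8

Both lower bounds use the following observation. Let $\theta_0$ be the projection of $y$ onto $\ker X^\top$, and suppose $X\beta_0=y-\theta_0$. Then
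$$P(\hat\beta)\le\tfrac12\|\theta_0\|^2+g(\beta_0),\qquad\|\hat\theta-\theta_0\|^2\le2g(\beta_0).\tag{9}$$
The first inequality is $P(\hat\beta)\le P(\beta_0)$. The second follows from it, because $\hat\theta-\theta_0$ is orthogonal to $\theta_0$.

**The instance.** Let $Q$ attain $h=h_k(g)$. Then $\|Q\beta\|\le g(\beta)$. The support function of $Q\mathbb B$ is $g^\circ(Q^\top\cdot)\ge h\|\cdot\|$, so $Q\mathbb B$ contains the Euclidean ball of radius $h$.

Let $M\in\mathbb R^{(k+1)\times k}$ and $y\in\mathbb R^{k+1}$ have independent standard Gaussian entries. Put
$$X=\mu MQ,\qquad\mu=3\cdot10^5\sqrt k/h,\qquad L=3\mu\sqrt k,\qquad R=5.$$
Let $u$ be a unit vector spanning $\ker M^\top$, so that $\theta_0=(u^\top y)u$. We show that a constant part of $u$ lies in directions the algorithm has not explored.

**The unqueried block.** Condition on $y$ and on the random seed of the algorithm. Each product with $X$ or $X^\top$ is determined by one product with $M$ or $M^\top$. We treat the output $\theta'$ as one further query to $M^\top$.

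After $j$ queries, put $p=k-j$. We maintain revealed matrices $M_0,F,H,N$ such that
$$M=M_0+FZH^\top,\qquad F^\top N=I,\qquad M^\top N=HZ^\top.\tag{10}$$
Here $F$ and $H$ have orthonormal columns. Given everything revealed, $Z$ is a standard Gaussian $(p+1)\times p$ matrix. Initially, $M_0=0$ and $F,H,N$ are identity matrices. Below, the columns of $A$ and $B$ are orthonormal bases of $a^\perp$ and $b^\perp$.

*A query $M^\top w$.* Choose a unit vector $a$ whose span contains $F^\top w$. Reveal $Z^\top a=\rho b$, where $\|b\|=1$ and $\rho>0$. Then reveal $\zeta=A^\top Zb$. We have
$$Z=\rho ab^\top+A\zeta b^\top+AZ'B^\top,$$
where $\rho^2\sim\chi_p^2$, $\zeta\sim\mathcal N(0,I_p)$ and the standard Gaussian matrix $Z'$ are independent. Set
$$N'=N(A-a\zeta^\top/\rho).$$
Since $\mathbb E\rho^{-2}=1/(p-2)$, the conditional expectation satisfies
$$\mathbb E\|N'\|_F^2=\|NA\|_F^2+\frac p{p-2}\|Na\|^2\le\frac p{p-2}\|N\|_F^2.$$

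*A query $Mv$.* Choose a unit vector $b$ whose span contains $H^\top v$. Reveal $Zb=\rho a$ with $\|a\|=1$, and then reveal $Z^\top a$. The block $Z'=A^\top ZB$ remains standard Gaussian, and $Z^\top A=BZ'^\top$. Set $N'=NA$, so that $\|N'\|_F\le\|N\|_F$.

In both cases, set $F'=FA$ and $H'=HB$, and add the revealed part of $FZH^\top$ to $M_0$. Direct multiplication verifies (10) for the new matrices. The query can now be answered from $M_0$, because $F'^\top w=0$ or $H'^\top v=0$.

By adding dummy queries, we may assume that there are exactly $\lfloor k/4\rfloor+1$ queries. At the end, $F^\top\theta'=0$ and $p-1\ge k/2$.

Let $\xi$ be a unit vector in $\ker Z^\top$ with a random sign. It is conditionally uniform on the sphere of $\mathbb R^{p+1}$. By (10), $u=\pm N\xi/\|N\xi\|$, and so $\|F^\top u\|=1/\|N\xi\|$. Therefore
$$\mathbb E\|F^\top u\|^{-2}=\frac{\mathbb E\|N\|_F^2}{p+1}\le\frac{k+1}{p+1}\prod_{i=p+1}^k\frac i{i-2}=\frac{(k+1)k(k-1)}{(p+1)p(p-1)}\le8.$$

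**Conclusion.** Let $z_0=M^+y$. Each of the following events has probability at least $0.9$.

1. $\|F^\top u\|\ge1/9$, by Markov's inequality.
2. $0.1\le|u^\top y|\le3$, because $u^\top y$ is standard Gaussian.
3. $\|M\|\le3\sqrt k$, by the standard bound $\Pr(\|M\|>\sqrt{k+1}+\sqrt k+t)\le e^{-t^2/2}$.
4. $\|z_0\|\le3\sqrt k$.

To verify the last claim, note that $\|z_0\|^2$ is distributed as $\gamma^\top(M^\top M)^{-1}\gamma$, with $\gamma$ independent of $M$. The reciprocal of a diagonal entry of $(M^\top M)^{-1}$ is the squared distance from one column to the span of the others, which is $\chi_2^2$. By rotation invariance, $\|z_0\|^2$ is distributed as a ratio $\chi_k^2/\chi_2^2$ of independent variables. Since $\Pr(\chi_2^2<x)\le x/2$, this ratio exceeds $9k$ with probability at most $1/18$.

All four events hold with probability at least $0.6$. In that case, there is $\beta_0$ with $\mu Q\beta_0=z_0$ and $g(\beta_0)\le10^{-5}$. By (9), $(X,y)$ is an $(L,R)$-instance, and
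$$\|\theta'-\hat\theta\|\ge\|F^\top\theta_0\|-\|\hat\theta-\theta_0\|\ge\frac1{90}-\sqrt{2\cdot10^{-5}}>0.006.$$
The quantity $LRh/k$ is an absolute constant. Averaging over instances gives a fixed $(L,R)$-instance on which this bound holds with probability at least $0.6$ over the seed. □

### A.4 Proof of Proposition 9

**Upper bound.** Let $Q$ attain $h_k$. Then
$$h_k\sqrt{k/2}\le h_k\,\mathbb E\|\gamma\|\le\mathbb E\,g^\circ(Q^\top\gamma).$$

For a block $G$, the dual block norm of $Q_G^\top\gamma$ is at most the length of the projection of $\gamma$ onto the column span of $Q_G$. This length is $1$-Lipschitz in $\gamma$ and has mean at most $\sqrt m$. By Gaussian concentration, the expected maximum over the blocks is at most $\sqrt m+\sqrt{2\ln d}$.

For the nuclear norm, $a^\top(Q^\top\gamma)b$ is a centered Gaussian with variance at most one for all unit vectors $a,b$. The operator norm is at most twice the maximum over two $1/4$-nets of size at most $9^m$. Its expectation is therefore at most $C\sqrt m$.

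**Lower bound.** Put $m'=\lceil m/2\rceil$. The space $\ell_2^{m'}$ embeds isometrically in $\ell_2^m$, and with constant distortion in $\ell_1^m$ (Kashin, 1977). Split $\theta\in\mathbb R^k$ into $\lceil k/m'\rceil\le d/m$ pieces and embed each in its own block. After normalization, this defines $Q$ with
$$c\|\theta\|/\sqrt{\lceil k/m'\rceil}\le g^\circ(Q^\top\theta)\le\|\theta\|.$$

For the nuclear norm, write $\theta$ into $\lceil k/m\rceil$ columns of an otherwise zero matrix. Its operator norm lies between $\|\theta\|/\sqrt{\lceil k/m\rceil}$ and $\|\theta\|$. □

### A.5 Proof of Theorem 10

We place the classical hard chain for Euclidean least squares along the paths of a tree of almost orthogonal vectors.

**The norm.** Let $T=2k+1$ and $\epsilon=1/(8T^3)$. Take a rooted tree of depth $T$ with $1/\epsilon$ children at each internal node. Assign unit vectors to the non-root nodes so that distinct vectors have inner product at most $\epsilon$ in absolute value. By Hoeffding's inequality and a union bound, normalized random sign vectors achieve this in dimension
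$$d=O(\epsilon^{-2}T\log(1/\epsilon))=O(k^7\log k).$$

For a root-to-leaf path $\pi$, let $V_\pi\in\mathbb R^{d\times T}$ list its vectors. Let
$$Bz=(z_1,\ z_2-z_1,\ \dots,\ z_T-z_{T-1},\ -z_T),$$
so that $\|B\|\le2$. Define
$$g(\beta)=\max\Big\{\|\beta\|/\sqrt T,\ \max_\pi\|BV_\pi^\top\beta\|\Big\}.$$

**The adversary.** Let $n=2T+1$, let $y=e_0$ be a unit vector, and put $\mu=160(k+1)$. In round $t\le k$, we allow both products $X\beta_t$ and $X^\top w_t$. Set $w_{k+1}=\theta'$, and set all remaining $\beta_t,w_t$ to zero. We construct a path $\pi$ and orthonormal families $(\tilde v_t)$ and $(e_t)$, and take
$$X=\mu\sum_{t=1}^T(e_{t-1}-e_t)\tilde v_t^\top.$$

In round $t$, choose a unit vector $e_t$ orthogonal to $w_1,\dots,w_t$ and $e_0,\dots,e_{t-1}$. Let
$$F_t=\operatorname{span}(\beta_1,\dots,\beta_t,\tilde v_1,\dots,\tilde v_{t-1}).$$
The Gram matrix of the children of the current node has norm at most $2$, and $\dim F_t\le2T$. Some child $v_t$ therefore satisfies $\|\Pi_{F_t}v_t\|^2\le4T\epsilon$. Move to this child, and let $\tilde v_t$ be its normalized projection onto $F_t^\perp$. Then $\|\tilde v_t-v_t\|^2\le8T\epsilon=T^{-2}$.

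Terms of $X$ with index greater than $t$ contribute neither to $X\beta_t$ nor to $X^\top w_t$. The answers can thus be given in round $t$ and agree with the final matrix.

**The parameters.** The matrix $\tilde V=(\tilde v_1,\dots,\tilde v_T)$ satisfies $\|\tilde V-V_\pi\|\le T^{-1/2}$. Hence
$$\|X\beta\|=\mu\|B\tilde V^\top\beta\|\le3\mu\,g(\beta).$$
We have $\theta_0=\frac1{T+1}\sum_{t=0}^Te_t$. Moreover, $X\beta_0=y-\theta_0$ for $\beta_0=\tilde Vz/\mu$, where $z_t=1-t/(T+1)$.

We claim that $g(\tilde Vz)\le5$. First, $\|\tilde Vz\|=\|z\|\le\sqrt T$. Next, suppose a path $\pi'$ shares exactly its first $j$ non-root nodes with $\pi$. Let $z^{(j)}$ keep the first $j$ entries of $z$ and set the others to zero. Then
$$\|V_{\pi'}^\top\tilde Vz-z^{(j)}\|\le T\epsilon\|z\|+\|V_{\pi'}\|\,\|\tilde V-V_\pi\|\,\|z\|\le5/4.$$
Since $\|Bz^{(j)}\|\le\sqrt3$, the claim follows.

By (9), we have an $(L,R)$-instance with $L=3\mu$ and $R=1/(3(k+1))$, so $LR=160$. The output is orthogonal to $e_{k+1},\dots,e_T$. Therefore
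$$\|\theta'-\hat\theta\|\ge\frac{\sqrt{k+1}}{T+1}-\sqrt{10/\mu}=\frac1{4\sqrt{k+1}}.\qquad\square$$

### A.6 Proof of Proposition 11

**Part (a).** Let $\varphi(b)=\sum_i\|b_i\|^p$, which lies in $[0,1]$ on $\mathbb B$. Put $\chi=2/(p-1)$ and
$$\delta(x,x')=\frac{\|x-x'\|^2}{\max(\|x\|,\|x'\|)^{2-p}},\qquad\delta(0,0)=0.$$
Away from zero, the Hessian of $\|x\|^p$ is at least $(p-1)\|x\|^{p-2}I$. Its Bregman divergence is thus at least $\delta/\chi$. For $s<t$, the optimality of $b_s$ and the inclusion $b_t\in K_s$ give
$$\sum_i\delta(b_{s,i},b_{t,i})\le\chi(\varphi(b_t)-\varphi(b_s)).\tag{11}$$

Let $a_{t,i}=\|b_{t,i}\|^{p/2}$. Then $(a_{t,i}-a_{s,i})^2\le\delta(b_{s,i},b_{t,i})$. Every interval $[0,t]$ is a union of dyadic intervals, with at most one of each length. For a fixed length, (11) telescopes, so the squared increments of $a$, summed over intervals and blocks, total at most $\chi$. With $m_i=\max_{t\le T}\|b_{t,i}\|$, Minkowski's inequality gives
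$$\Big(\sum_im_i^p\Big)^{1/2}\le1+(1+\log_2T)\sqrt\chi.$$

Separating the cases $m_i<1/N$ and $m_i\ge1/N$ shows that $\sum_im_i^{2-p}\le e+e^2\sum_im_i^p$. Finally, the Cauchy–Schwarz inequality and (11) give
$$S\le\sum_i\Big(\sum_t\|b_{t,i}-b_{t-1,i}\|^2\Big)^{1/2}\le\Big(\chi\sum_im_i^{2-p}\Big)^{1/2}\le C\chi\log(2T).$$

**Part (b).** The derivative of the integrand has the sign of $1+x(x-b_{t-1,j})/2$, which is at least $7/8$. The program is therefore convex. Let $\Delta=b_{t+1}-b_t$. The optimality of $b_t$ gives
$$\sum_je^{\omega_{t,j}/4}b_{t,j}\Delta_j\ge0,$$
and this also holds for $t=-1$.

Since $e^x\le1+2x$ on $[0,1]$,
$$e^{\Delta_j^2/4}(2-b_{t+1,j}^2)\le2-b_{t+1,j}^2+\Delta_j^2=2-b_{t,j}^2-2b_{t,j}\Delta_j.$$
Hence $\sum_je^{\omega_{t,j}/4}(2-b_{t,j}^2)$ is nonincreasing in $t$. It starts at $2d$, so $\omega_{T,j}\le4\ln(2d)$ for all $j$. The maximal inequality for Rademacher sums now gives
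$$S\le\sqrt{2\ln(2d)\max_j\omega_{T,j}}\le3\ln(2d).\qquad\square$$

## B. Regions for Other Losses

Acceleration, without the factor $h_k(g)$, extends to smooth losses such as the logistic loss. We combine Theorem 3 with the accelerated level step of Lan (2015).

**Theorem 13.** *Let $P(\beta)=f(X\beta)+g(\beta)$, where $f$ is convex with a $1$-Lipschitz gradient and $\|X\beta\|\le Lg(\beta)$. Suppose a minimizer satisfies $g(\hat\beta)\le R$. For $k\ge2$, $O(k\log k)$ products suffice to compute $\tilde\beta$ and $\Gamma$ with*
$$P(\tilde\beta)-P(\hat\beta)\le\Gamma\le C\,(U(g)LR/k)^2.$$
*The ball with center $-\nabla f(X\tilde\beta)$ and radius $\sqrt{2\Gamma}$ contains $\hat\theta=-\nabla f(X\hat\beta)$.*

**(Proof)** We maintain the best point found and a lower bound on $P(\hat\beta)$, and let $\Gamma$ be their gap. Initially, minimize over $R\mathbb B$ the sum of $g$ and the linearization of $f(X\cdot)$ at zero. This gives $\Gamma\le L^2R^2/2$.

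In each phase, let $\ell$ be the midpoint of the two bounds. Put $K_0=R\mathbb B$, $a_0=0$ and $\alpha_t=2/(t+1)$. All points $b_t\in K_t$ are chosen by Theorem 3, scaled by $R$. For $t=1,\dots,k$, let $l_t$ be the linearization of $f(X\cdot)$ at $(1-\alpha_t)a_{t-1}+\alpha_tb_{t-1}$, and set
$$K_t=K_{t-1}\cap\{l_t+g\le\ell\},\qquad a_t=(1-\alpha_t)a_{t-1}+\alpha_tb_t.$$

If $K_t$ is empty, then $\ell$ is a new lower bound and the phase ends. Otherwise, with $\Delta_t=b_t-b_{t-1}$, smoothness and convexity give
$$P(a_t)-\ell\le(1-\alpha_t)(P(a_{t-1})-\ell)+\tfrac12\alpha_t^2\|X\Delta_t\|^2.$$
Multiplying by $t(t+1)/2$ and summing yields
$$P(a_k)-\ell\le\frac2{k^2}\sum_t\|X\Delta_t\|^2.$$

The Khinchin–Kahane inequality (Latała & Oleszkiewicz, 1994) states that $\mathbb E\|Y\|^2\le2(\mathbb E\|Y\|)^2$ for every Rademacher sum $Y$. Taking $Y=\sum_t\varepsilon_tX\Delta_t$ gives $\sum_t\|X\Delta_t\|^2\le2(U(g)LR)^2$. Each phase therefore replaces $\Gamma$ by at most $\Gamma/2+4(U(g)LR/k)^2$, and $\lceil2\log_2k\rceil$ phases suffice.

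Finally, the optimality of $\hat\beta$ and the smoothness of $f$ give
$$P(\tilde\beta)-P(\hat\beta)\ge f(X\tilde\beta)-f(X\hat\beta)-\nabla f(X\hat\beta)^\top X(\tilde\beta-\hat\beta)\ge\tfrac12\|\nabla f(X\tilde\beta)-\nabla f(X\hat\beta)\|^2,$$
so the ball is safe. □
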